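# Faithful Entanglement Contours: Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

The entanglement contour is a standard probe of many-body states, which divides the entanglement entropy of a region among its sites. Chen and Vidal proposed axioms for it and met them for free fermions. It has remained open whether the axioms can be met for general states in higher dimensions, or for free bosons, and how much freedom they leave. We settle these questions using two ideas from group data valuation, *faithfulness* and the *shell company attack*. For general states on three or more sites, local unitary invariance alone prevents a contour from locating entanglement, so no contour satisfies all the axioms. Requiring invariance only on connected regions restores existence exactly on chains. On an $L\times L$ square, the other axioms force invariance to fail by at least a fraction $(1-1/L)^2$ of the total entropy. For Gaussian states, we prove that the free-fermion contour is unique and that no nonnegative bosonic contour exists.

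## 1 Introduction

Entanglement entropy is a central tool for describing quantum matter, but it assigns only one number to a whole region. The entanglement contour of Chen and Vidal [1] refines it by giving each site a share, subject to five axioms: positivity, normalization, symmetry, invariance under local unitaries, and an upper bound. Contours have since been used to study quenches and area laws [1, 2], holography and black holes [3, 4, 5], and mixed-state entanglement [6, 7].

Existing constructions cover special settings. Chen and Vidal treated fermionic Gaussian states, and they expected that other functions would satisfy the same axioms. For bosonic Gaussian states, the contour derived from Botero and Reznik [8] lacks a positivity guarantee. The positive contour of Coser, De Nobili and Tonni [9] was shown to satisfy weakened forms of the last three axioms. For general states on a chain there is the formula of Wen [3] and of Kudler-Flam, MacCormack and Ryu [4]. It relies on an ordering of the sites, which is ambiguous in higher dimensions [4].

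This leaves three questions. Does a contour exist for general states on a general lattice? Does one exist for free bosons? Is the free-fermion contour unique?

We approach them through data valuation. Lee, Liu, Tang and Zhang [10] showed that a data owner can inflate its valuation by splitting its holdings among subsidiaries, which they named the **shell company attack**. Their remedy is a **faithfulness** axiom, under which a group's value must not depend on how the others are organized. We observe that the invariance axiom for contours is a faithfulness requirement, and that a unitary acting inside a region can carry out the attack. Following this correspondence answers all three questions (Table 1).

| States on $n\ge3$ sites | Invariance required on | Contours |
|---|---|---|
| All | All regions | None (Corollary 1) |
| All | Connected regions | Exist only on a chain (Theorem 2) |
| Fermionic Gaussian | All regions | Exactly one (Theorem 4) |
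| Bosonic Gaussian | All regions | None, but exactly one if negative values are allowed (Theorem 5) |

*Table 1: Summary. Uniqueness is among rules determined by the reduced state. In the signed bosonic case, continuity is assumed and the upper bound is replaced by its consequence for product states.*

The closest impossibility results that we know are in cooperative game theory. Van den Brink [11] showed that efficiency, neutrality to collusion and the null player property are incompatible, and also studied collusion along networks. Knudsen and Østerdal [12] gave related results for merging and splitting. Those theorems concern rules whose input is a set function, whereas a contour may use the entire quantum state.

## 2 Preliminaries: entanglement contours and group valuation

**Entanglement contour.** Let $A=\{1,\dots,n\}$ be a set of sites, each with a Hilbert space of finite dimension at least $2$. Let $B$ be the rest of the system, with $\dim\mathcal H_B\ge\dim\mathcal H_A$. For a pure state $\Psi$ of $AB$ and a region $X\subseteq A$, write $\rho_X$ for the reduced state and $S(X)$ for its entropy in bits. All unitaries below act within $A$.

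A *contour rule* assigns real numbers $s_\Psi(1),\dots,s_\Psi(n)$ to every $\Psi$, and we put $s_\Psi(X):=\sum_{i\in X}s_\Psi(i)$. Unless stated otherwise, the rule may depend on $\Psi$ arbitrarily.

**Definition 1 (Contour axioms [1, 5]).**

1. **Positivity:** $s_\Psi(i)\ge0$.
2. **Normalization:** $s_\Psi(A)=S(A)$.
3. **Symmetry:** if a permutation of the sites, possibly combined with single-site unitaries, preserves $\rho_A$ and exchanges $i$ with $j$, then $s_\Psi(i)=s_\Psi(j)$.
4. **Invariance:** $s_{U\Psi}(X)=s_\Psi(X)$ for every $X\subseteq A$ and every unitary $U$ supported on $X$.
5. **Upper bound:** $s_\Psi(X)\le S(X)$.

**Two versions of the upper bound.** Axiom 5 is written as in the later literature [5]. The original version bounds $s_\Psi(X)$ by the entropy of any tensor factor that contains $X$ and across which the state factorizes. Our impossibility and uniqueness theorems use the upper bound only through two consequences.

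- **Null region:** if $\rho_X$ is pure, then $s_\Psi(i)=0$ for every $i\in X$.
- **Product rule:** if $\rho_A=\rho_1\otimes\dots\otimes\rho_n$, then $s_\Psi(i)=S(\{i\})$ for every $i$.

Both follow at once from Axioms 1, 2 and 5, and both are also required in [1, Eqs. (19), (28)]. Those theorems therefore apply to either version.

The original version has an elementary problem of its own, since it gives zero to every site that is uncorrelated with $B$. In the qutrit code state $\frac13\sum_{a,b\in\mathbb Z_3}|a,a+b,a+2b\rangle_A|b\rangle_B$ of [13], every site is uncorrelated with $B$, although $S(A)=\log3$. This example does not affect Definition 1.

**Faithful group valuation.** In [10], data points are partitioned into groups, and a total utility is divided among the groups. The division is faithful if a group's value does not change when the remaining points are repartitioned. Together with group versions of Shapley's axioms [14], faithfulness singles out the sum of the members' individual Shapley values, called the Faithful Group Shapley Value (FGSV). For a contour, regions play the role of groups and normalization plays the role of efficiency.

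**Splitting issue with contours.** Summing over members protects FGSV because regrouping leaves the data points intact. A contour also sums over members, but a region can change its members by a unitary. For qubits and nonempty $E\subseteq A$, let $\Psi_E$ be the GHZ state on $E$ and one qubit of $B$, with all other sites in $|0\rangle$.

**Proposition 1 (Quantum shell company attack).** *Suppose that $s$ satisfies normalization, symmetry and the null region property. Let $x\in X$, $|X|=m$ and $|A\setminus X|=k\ge1$. A unitary supported on $X$ turns $\Psi_{(A\setminus X)\cup\{x\}}$ into $\Psi_A$, and it changes $s(X)$ from $1/(k+1)$ to $m/(m+k)$.*

With three qubits, one CNOT inside $X$ raises its share from $1/2$ to $2/3$. One might hope to escape by dropping symmetry, excluding special states, or weakening invariance. The next section examines each option.

## 3 Our approach

### 3.1 Faithfulness and rigidity of contours

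We start from three observations. The first follows by applying Axiom 4 to $A$ and to $A\setminus X$, and subtracting.

**Key observation 1 (Faithfulness).** *Under Axiom 4, $s(X)$ is unchanged by every unitary supported outside $X$.*

Now let $V$ be supported on two disjoint regions $A_1$ and $A_2$. It can only move value between them, so the amount moved has two expressions:
$$
g(\Psi):=s_{V\Psi}(A_1)-s_\Psi(A_1)=s_\Psi(A_2)-s_{V\Psi}(A_2).\tag{1}
$$
Faithfulness can be applied to either one.

**Key observation 2.** *The transfer $g$ is unchanged by every unitary that commutes with $V$ and avoids at least one of $A_1$ and $A_2$.*

Such unitaries can still connect $A_1$ to $A_2$ by using a third region as a shell company. For three qubits,
$$
\mathrm{CZ}_{12}=\mathrm{CZ}_{13}\,\mathrm{CNOT}_{2\to3}\,\mathrm{CZ}_{13}\,\mathrm{CNOT}_{2\to3}.
$$
This is a standard consequence of the Pauli commutation relation. Each factor on the right commutes with $\mathrm{CZ}_{12}$ and avoids site 1 or site 2.

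**Key observation 3.** *An entangling gate $V$ can itself be a product of the unitaries in Key observation 2.*

Every repetition of such a gate must then transfer the same amount.

**Lemma 1.** *Let $s$ satisfy Axiom 4, and let $V$ be supported on the disjoint regions $A_1$ and $A_2$. Suppose that $V$ is a product of unitaries, each of which commutes with $V$ and is supported outside $A_1$ or outside $A_2$. Then, for all integers $k\ge0$,*
$$
s_{V^k\Psi}(A_1)=s_\Psi(A_1)+k\,g(\Psi).
$$

If $V$ has finite order, the transfer must vanish. One entangling gate with zero transfer is enough to prove the following.

**Theorem 1 (Rigidity).** *Let $n\ge3$, and let $s$ be defined on any set of states that is closed under unitaries on $A$. If $s$ satisfies Axiom 4, then*
$$
s_{U\Psi}(i)=s_\Psi(i)\qquad\text{for every site $i$ and every unitary $U$ on the whole of }A.
$$

The theorem needs no positivity, symmetry or continuity. It holds on each unitary orbit separately, so generic states are affected as much as GHZ states. Its proof never mentions entropy or purity. It therefore also applies to Rényi and negativity contours whenever Axiom 4 is imposed.

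**Corollary 1.** *Let $n\ge3$.*

*(a) No rule satisfies normalization, invariance and the null region property. In particular, no rule satisfies Axioms 1–5.*

*(b) If all sites have the same dimension, the only rule satisfying Axioms 2–4 is the flat contour $s_\Psi(i)=S(A)/n$.*

### 3.2 Invariance on connected regions

On a lattice, it is natural to impose Axiom 4 only on connected regions. Let $G$ be a connected graph on $A$, and call this weaker requirement *connected invariance*. When $G$ is the path $1,\dots,n$, the formula of [3, 4] is
$$
s^{\rm chain}(i):=\tfrac12\big\{S([1,i])-S([1,i-1])+S([i,n])-S([i+1,n])\big\},\tag{2}
$$
where $[a,b]$ denotes an interval of sites. We show that it has no counterpart on any other graph.

**Theorem 2.**

*(a) If $G$ is a path, then (2) satisfies Axioms 1, 2 and 5, connected invariance, and Axiom 3 for the reflection of the path.*

*(b) If $G$ is not a path, no rule satisfies normalization, connected invariance and the null region property.*

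*(c) If $G$ remains connected after deleting any one vertex, connected invariance implies Axiom 4.*

Part (a) is due to [3, 4]. It shows that $n\ge3$ is needed in Corollary 1. In [4], formula (2) is presented as meeting all five requirements, but its invariance holds only for intervals. For example, a CNOT on sites $1$ and $3$ takes $\Psi_{\{1,2\}}$ to $\Psi_{\{1,2,3\}}$ and raises $s^{\rm chain}(\{1,3\})$ from $1/2$ to $1$.

Part (c) covers rings, squares and cubes. On these regions, connected invariance already gives the full conclusion of Theorem 1.

### 3.3 Approximate invariance

A small failure of invariance might be acceptable in practice. We measure the failure relative to the entropy being divided.

**Definition 2 (Defect).** The defect of a rule is
$$
\delta(s):=\sup\frac{|s_{U\Psi}(X)-s_\Psi(X)|}{S(A)},
$$
where the supremum is over states with $S(A)>0$, regions $X$, and unitaries $U$ supported on $X$.

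Every positive normalized rule has $\delta(s)\le1$. On a large square, this trivial bound is almost the best possible.

**Theorem 3.** *Let $A$ be an $L\times L$ square of qubits, with $L\ge2$.*

*(a) Every rule satisfying normalization and the null region property has $\delta(s)\ge(1-1/L)^2$. A connected region and a CNOT circuit witness this bound.*

*(b) Some rule satisfying Axioms 1–3 and the null region property has $\delta(s)\le1-1/(3L)$.*

The optimal defect in this class is therefore $1-\Theta(1/L)$. The attack in (a) uses Shor's code [15], in which any row together with any column can collect all the entanglement. Some such cross starts with a share below $2/L$.

For $L=2$, the proof involves just five stabilizer states on one plaquette, so the obstruction is present among short-range entangled states. It also survives coarse-graining. Cut the square into $m\times m$ equal blocks, and use one copy of the code for each position within a block. The same proof gives a violation of at least $(1-1/m)^2\,n/m^2$ bits. For fixed $m\ge2$ this is of order $n$, whereas the boundary of the cross has length $O(\sqrt n)$.

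### 3.4 A contour with single-site invariance

FGSV itself gives a contour in any dimension, provided that only single-site changes of basis are allowed. Take the entropy as the utility, and define
$$
s^{\rm Sh}(i):=\sum_{X\subseteq A\setminus\{i\}}\frac{|X|!\,(n-|X|-1)!}{n!}\big\{S(X\cup\{i\})-S(X)\big\}.
$$
This is the average of (2) over all orderings of the sites, and $s^{\rm Sh}(X)$ is the FGSV of $X$.

**Proposition 2.** *The rule $s^{\rm Sh}$ satisfies Axioms 1, 2, 3 and 5, and it is unchanged by single-site unitaries.*

## 4 Applications

We now restrict both states and unitaries to be Gaussian, with one mode per site. Vectors in $\mathbb R^{2n}$ label linear combinations of Majorana operators for fermions, and of quadratures for bosons. Bosonic first moments are taken to be zero.

The state $\rho_A$ is described by a covariance matrix $\Gamma$. A Gaussian unitary acts by $\Gamma\mapsto O^\top\Gamma O$, where $O\in SO(2n)$ for fermions and $O\in Sp(2n,\mathbb R)$ for bosons. Let $M_i$ be the projection onto the two coordinates of site $i$.

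By the standard normal forms [1, 16], some $O_*$ in the relevant group makes $O_*^\top\Gamma O_*$ block diagonal. Each $2\times2$ block is antisymmetric for fermions and scalar for bosons. Let $h_k$ be the entropy of block $k$, and put $\Pi_k:=O_*M_kO_*^{-1}$. The range $P_k$ of $\Pi_k$ is the plane of the $k$th normal mode. Define
$$
s^{\rm mode}(i):=\frac12\sum_{k=1}^n h_k\operatorname{tr}(\Pi_kM_i).\tag{3}
$$

### 4.1 Application to free fermions

For fermions, (3) is the contour of Chen and Vidal [1, Eq. (55)]. It is nonnegative because the $\Pi_k$ are orthogonal projections.

**Theorem 4.** *For $n\ge3$ fermionic modes, $s^{\rm mode}$ is the only rule determined by $\Gamma$ that satisfies positivity, normalization, invariance and the product rule.*

The axioms thus determine the contour in the setting for which they were introduced. In the proof, faithfulness makes the value of a site a function of a single plane in $\mathbb R^{2n}$. We split each plane into two Majorana directions and apply Gleason's theorem [17].

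### 4.2 Application to harmonic lattices

For bosons, (3) is the contour based on the mode participation function of Botero and Reznik [8, 2]. The projections $\Pi_k$ are now oblique. For example, apply a two-mode squeezer with parameter $r$ to a thermal mode of entropy $h$ and a vacuum mode. The resulting values are $h\cosh^2r$ and $-h\sinh^2r$. No other choice of contour repairs this.

**Theorem 5.** *Consider $n\ge3$ bosonic modes.*

*(a) No rule satisfies positivity, normalization, invariance and the null region property.*

*(b) Among rules that are determined by $\Gamma$, with $s_{O^\top\Gamma O}$ continuous in $O$, the only one satisfying invariance and the product rule is $s^{\rm mode}$.*

Some weakening of the axioms, as in [9], is therefore unavoidable. The proof of Theorem 2(c) also works for Gaussian unitaries. On squares and cubes, Theorems 4 and 5 consequently need only connected invariance.

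## 5 Conclusion and discussion

In this paper, we treated the invariance axiom for entanglement contours as a faithfulness requirement and tested it against shell company attacks. For general states, it is compatible with locating entanglement only on two sites, or on a chain when restricted to intervals. For Gaussian states, it selects the normal-mode contour, which is nonnegative for fermions and changes sign for bosons.

These results do not rule out contours defined only on special families, such as vacuum or holographic states, that are not closed under the unitaries used here. They show that in higher dimensions such contours cannot extend to all states while keeping the axioms. One quantitative question remains. The rule in Theorem 3(b) is not claimed to satisfy Axiom 5, so with that axiom the optimal defect may approach $1$ faster.

## A Proofs

### A.1 Proof of Proposition 1

In $\Psi_E$ we have $S(A)=1$. Sites outside $E$ are pure and receive zero. Every transposition within $E$ preserves $\rho_A$, so each site of $E$ receives $1/|E|$. Applying a CNOT from $x$ to each other site of $X$ changes $E=(A\setminus X)\cup\{x\}$ into $E=A$. The two values of $s(X)$ follow. ∎

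### A.2 Proof of Lemma 1

The two expressions in (1) agree by Axiom 4 for $A_1\cup A_2$. Let $W$ commute with $V$. If $W$ is supported outside $A_1$, Key observation 1 gives
$$
g(W\Psi)=s_{WV\Psi}(A_1)-s_{W\Psi}(A_1)=s_{V\Psi}(A_1)-s_\Psi(A_1)=g(\Psi).
$$
If $W$ is supported outside $A_2$, the second expression in (1) gives the same conclusion.

Since $V$ is a product of such unitaries, $g(V\Psi)=g(\Psi)$ for all $\Psi$. Hence
$$
s_{V^k\Psi}(A_1)-s_\Psi(A_1)=\sum_{j=0}^{k-1}g(V^j\Psi)=k\,g(\Psi).\qquad∎
$$

The proof is unchanged when all states and unitaries are Gaussian.

### A.3 Proof of Theorem 1

For finite-dimensional spaces $\mathcal H,\mathcal K$ and a unitary $D$ on $\mathcal K$, write
$$
\Lambda(D):=|0\rangle\langle0|\otimes D+(I-|0\rangle\langle0|)\otimes I.
$$
We need a version of the exact universality of entangling gates [18]. Its proof is in Appendix A.3.1.

**Lemma 2.** *If a group $\mathcal G$ of unitaries on $\mathcal H\otimes\mathcal K$ contains all product unitaries and some $\Lambda(D)$ with $D$ not scalar, then it contains all unitaries.*

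*Proof of Theorem 1.* Fix a site $i$. Put $A_1=\{i\}$, and split the remaining sites into nonempty regions $A_2$ and $A_3$. Let $\mathcal G$ be the group of unitaries $U$ such that $s_{U\Psi}(i)=s_\Psi(i)$ for all $\Psi$ in the domain. By Axiom 4 and Key observation 1, it contains all unitaries on $A_1$ and all unitaries on $A_2\cup A_3$.

Let $p=\dim\mathcal H_{A_3}\ge2$ and $\zeta=e^{2\pi\mathrm i/p}$. Choose a product basis $|x,y,z\rangle$ for the three regions, with $z\in\mathbb Z_p$. Define
$$
U|x,y,z\rangle=\zeta^{z\mathbf 1_{x=0}}|x,y,z\rangle,\qquad
W|x,y,z\rangle=|x,y,z+\mathbf 1_{y=0}\rangle.
$$
Then $U$ is supported outside $A_2$, and $W$ is supported outside $A_1$. Their commutator $V:=UWU^{-1}W^{-1}$ acts by
$$
V|x,y,z\rangle=\zeta^{\mathbf 1_{x=0}\mathbf 1_{y=0}}|x,y,z\rangle.
$$
Thus $V$ is supported on $A_1\cup A_2$ and commutes with $U$ and $W$, so Lemma 1 applies. Since $V^p=I$, it gives $p\,g(\Psi)=0$ for all $\Psi$. Hence $V\in\mathcal G$.

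With $\mathcal H=\mathcal H_{A_1}$ and $\mathcal K=\mathcal H_{A_2\cup A_3}$, we have $V=\Lambda(D)$, where $D$ has the two distinct eigenvalues $\zeta$ and $1$. By Lemma 2, $\mathcal G$ contains every unitary on $A$. ∎

#### A.3.1 Technical lemma used in the proof of Theorem 1

*Proof of Lemma 2.* We use two classical facts. The unitary group modulo scalars is simple as an abstract group [19]. Also, every unitary is a product of two-level unitaries, that is, unitaries acting nontrivially only on the span of two basis vectors [20, §4.5.1].

The map $\Lambda$ is a homomorphism, and $(I\otimes w)\Lambda(D')(I\otimes w)^{-1}=\Lambda(wD'w^{-1})$. Hence $\{D':\Lambda(D')\in\mathcal G\}$ is a normal subgroup of the unitary group of $\mathcal K$. It contains the scalars, for which $\Lambda(D')$ acts only on $\mathcal H$, and it contains $D$. By simplicity it is the whole group. Permuting the basis of $\mathcal H$ and multiplying, we obtain every block-diagonal unitary $\sum_x|x\rangle\langle x|\otimes D_x$.

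Next, let $u$ be a unitary on $\mathcal H$, and let $|e\rangle$ be a basis vector of $\mathcal K$. The gate
$$
u\otimes|e\rangle\langle e|+I\otimes(I-|e\rangle\langle e|)
$$
becomes diagonal after conjugation by a unitary on $\mathcal H$, so it also lies in $\mathcal G$.

Therefore $\mathcal G$ contains all two-level unitaries on $|x,e\rangle,|x',e'\rangle$ whenever $x=x'$ or $e=e'$. The transpositions among them generate all permutations of the basis. Conjugating by these permutations gives every two-level unitary. ∎

### A.4 Proof of Corollary 1

(a) For $j=1,2$, let $\Phi_j$ consist of a Bell pair between site $j$ and a fixed two-dimensional subspace of $\mathcal H_B$, with all other sites pure. Normalization and the null region property give $s_{\Phi_1}(1)=1$ and $s_{\Phi_2}(1)=0$. The two states differ by a unitary on $A$, which contradicts Theorem 1.

(b) The flat contour satisfies Axioms 2–4. Conversely, fix $\Psi$ and sites $i\ne j$. Choose $U$ so that $U\rho_AU^\dagger$ is diagonal in an eigenbasis of the swap of $i$ and $j$. That swap then preserves $U\rho_AU^\dagger$, so $s_{U\Psi}(i)=s_{U\Psi}(j)$. Theorem 1 gives $s_\Psi(i)=s_\Psi(j)$, and normalization fixes the common value. ∎

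### A.5 Proof of Theorem 2

(a) Write $S(i|E):=S(E\cup\{i\})-S(E)$. Strong subadditivity [21] has two equivalent forms, for sets not containing $i$:
$$
S(i|E)\le S(i|E')\ \ \text{if }E'\subseteq E,\qquad S(i|E)+S(i|F)\ge0\ \ \text{if }E\cap F=\emptyset.
$$
The second form gives positivity of (2). The first gives
$$
\sum_{i\in X}S\big(i\,\big|\,[1,i-1]\big)\le\sum_{i\in X}S\big(i\,\big|\,X\cap[1,i-1]\big)=S(X).
$$
The same holds in the reverse order, which proves Axiom 5.

For an interval, the sum telescopes to
$$
s^{\rm chain}([a,b])=\tfrac12\big\{S([1,b])-S([1,a-1])+S([a,n])-S([b+1,n])\big\}.
$$
Each region on the right contains $[a,b]$ or is disjoint from it, so connected invariance holds. Taking $[a,b]=A$ gives normalization. Reflection exchanges the two halves of (2), which gives the stated symmetry.

(b) We first find three vertices such that deleting any one of them leaves $G$ connected. If some vertex has degree at least $3$, extend three of its edges to a spanning tree. This tree has at least three leaves, and any three of them will do. Otherwise $G$ is a cycle, and any three vertices will do. Call the chosen set $C$.

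Suppose that a rule with the three stated properties exists. Restrict it to states in which every site outside $C$ is in $|0\rangle$. Those sites receive zero, so we obtain a normalized rule on $C$ with the null region property.

For $i\in C$, the value $s(i)$ is invariant under unitaries on $i$. Moreover, $s(C\setminus\{i\})=s(A\setminus\{i\})$ is invariant under unitaries on $C\setminus\{i\}$, because $A\setminus\{i\}$ is connected. The total is invariant by normalization. The three-site rule therefore satisfies Axiom 4, contradicting Corollary 1(a).

(c) Both $A$ and $A\setminus\{j\}$ are connected, so $s(j)=s(A)-s(A\setminus\{j\})$ is unchanged by unitaries supported outside $j$. A unitary on an arbitrary region $X$ therefore preserves every term on the right of $s(X)=s(A)-\sum_{j\notin X}s(j)$. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Consider the state
$$
\Psi=2^{-L/2}\sum_{x\in\{0,1\}^L}|x_1\rangle^{\otimes L}\cdots|x_L\rangle^{\otimes L}\,|x_1\oplus\dots\oplus x_L\rangle_B,
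$$
in which every qubit of row $r$ holds $x_r$. It has $S(A)=1$. Let $X_{rc}$ be the union of row $r$ and column $c$. Each site belongs to $2L-1$ of these $L^2$ crosses. By normalization, some cross satisfies
$$
s_\Psi(X_{rc})\le(2L-1)/L^2.
$$

Define $U$ on this cross in two steps. First apply a CNOT from $(r,c)$ to each other qubit of row $r$, which resets those qubits to $|0\rangle$. Then apply a CNOT from each other qubit of column $c$ to $(r,c)$. That site now holds $y=x_1\oplus\dots\oplus x_L$, as does $B$.

The bits $y$ and $(x_{r'})_{r'\ne r}$ range freely. Hence $U\Psi$ is a Bell pair between $(r,c)$ and $B$, tensored with a pure state of the other sites. Normalization and the null region property give $s_{U\Psi}(X_{rc})=1$. The increase is at least $1-(2L-1)/L^2=(1-1/L)^2$.

**Construction for the upper bound.** Put $s=0$ when $S(A)=0$, and assume from now on that $S(A)>0$. Let $I(X:B)=S(X)+S(A)-S(A\setminus X)$ be the mutual information. It is nonnegative and nondecreasing in $X$, and
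$$
I(X:B)+I(A\setminus X:B)=2S(A).\tag{4}
$$
Call $F\subseteq A$ *sufficient* if $I(A\setminus F:B)=0$. The set $A$ is sufficient, and the empty set is not.

By strong subadditivity, a union of pure regions is pure. Let $K$ be the complement of the largest pure region. That region factors out of $\Psi$, so $I(X:B)=I(X\cap K:B)$ for every $X$. Thus $F$ is sufficient if and only if $F\cap K$ is sufficient.

Let $w$ be the least size of a sufficient set. Let $\mu$ be the average of the uniform distributions on the sufficient sets of size $w$, all of which lie in $K$. Let $\kappa$ be uniform on $K$. Define
$$
s:=S(A)\big(\tfrac23\mu+\tfrac13\kappa\big).
$$
This rule is positive, normalized and zero outside $K$. It depends only on the entropies of regions and commutes with relabeling the sites, so it satisfies Axiom 3.

**Heavy regions.** Call $X$ *heavy* if $I(X:B)>0$ and $X\cup F$ is sufficient for some $F$ with $|F|\le L$. We claim that every heavy region has
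$$
s(X)\ge S(A)/(3L).\tag{5}
$$
Since $I(X:B)>0$, the region $X$ meets every sufficient set. If $w\le2L$, this gives $\mu(X)\ge1/(2L)$. If $w>2L$, the sufficient set $(X\cup F)\cap K$ has more than $2L$ sites. Then $|X\cap K|>L$, so $\kappa(X)\ge1/L$. Either case proves (5).

**Bounding the defect.** Fix $X$, put $Y=A\setminus X$, and consider the orbit of $\Psi$ under unitaries on $X$. The quantities $S(A)$, $I(X:B)$ and $\rho_{YB}$ are constant on this orbit. So is the property that $X$ is heavy. One of three cases therefore holds on the entire orbit.

1. $X$ is heavy. Then $s(X)\ge S(A)/(3L)$.
2. $I(X:B)=0$. Then $Y$ is sufficient, and it is heavy by (4). Hence $s(Y)\ge S(A)/(3L)$.
3. $I(X:B)>0$ and $X$ is not heavy. Since $X\cup(K\cap Y)$ is sufficient, we must have $|K\cap Y|>L$. Again $s(Y)\ge S(A)/(3L)$.

In each case, $s(X)/S(A)$ stays within an interval of length $1-1/(3L)$. ∎

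### A.7 Proof of Proposition 2

The Shapley value is the expected marginal contribution in a uniformly random ordering. Reversal preserves the uniform distribution, so $s^{\rm Sh}$ is the average of (2) over all orderings. It inherits Axioms 1, 2 and 5 from Theorem 2(a). It depends only on the entropies of regions and commutes with relabeling the sites. This gives Axiom 3 and single-site invariance. ∎

### A.8 Proof of Theorem 4

For $O$ in the Gaussian group, let $E_i(O)$ be the oriented plane spanned by the two columns belonging to site $i$. A *mode rotation* is a matrix $O_*R_0O_*^{-1}$, where $R_0$ rotates the two coordinates of one site. The next lemma holds for both fermions and bosons, and is proved in Appendix A.8.1.

**Lemma 3.**

*(a) The rule $s^{\rm mode}$ is well defined and continuous along Gaussian orbits. It satisfies normalization, invariance and the product rule.*

*(b) Let $s$ be determined by the covariance matrix and satisfy invariance and the product rule. For fixed $\Gamma$, there are functions $f_i$ such that $s_{O^\top\Gamma O}(i)=f_i(E_i(O))$. They satisfy $f_i(P_k)=h_k$, and $f_i(RE)=f_i(E)$ for every mode rotation $R$.*

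We also use Gleason's theorem [17]: if $d\ge3$ and a nonnegative function on the unit sphere of $\mathbb R^d$ has the same sum over all orthonormal bases, then it is a quadratic form.

*Proof of Theorem 4.* Lemma 3(a) and the nonnegativity of (3) give existence, as in [1]. For uniqueness, fix $\Gamma$ and take the functions $f_i$ from Lemma 3(b).

**Orientation does not matter.** For a given $O$, let $\epsilon_i$ be the change in $f_i$ when the orientation of $E_i(O)$ is reversed. Negating one column at each of two sites $i\ne j$ is a Gaussian unitary on $\{i,j\}$. Hence $\epsilon_i+\epsilon_j=0$. Since $n\ge3$, every $\epsilon_i$ vanishes. For every orthogonal decomposition of $\mathbb R^{2n}$ into planes, we thus have
$$
f_1(E_1)+\dots+f_n(E_n)=S(A).\tag{6}
$$

**The site does not matter.** Exchanging $E_1$ and $E_i$ in (6) shows that $f_i-f_1$ takes equal values on orthogonal planes. Any two planes have a common orthogonal plane, because $2n\ge6$. So $f_i-f_1$ is constant, and it vanishes at $P_1$. Write $f$ for the common function, and $f(a,b)$ for its value on the span of an orthonormal pair.

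**Splitting a plane.** For orthonormal $a,b,c,d$, equation (6) gives
$$
f(a,c)+f(b,d)=f(a,d)+f(b,c).\tag{7}
$$
For an orthonormal triple, define
$$
q(a;b,c):=\tfrac12\{f(a,b)+f(a,c)-f(b,c)\}.
$$
By (7), $q(a;b,c)=q(a;b,d)$ whenever $d$ is a unit vector orthogonal to $a,b,c$. Any two choices of $c$ admit a common such $d$, so $q(a;b,c)$ is independent of $c$. It is symmetric in $b$ and $c$, and any two choices of $b$ admit a common $c$. It therefore depends only on $a$, and
$$
f(a,b)=q(a)+q(b).
$$

**Identifying the form.** By (6), $q$ sums to $S(A)$ over every orthonormal basis. Since $0\le f\le S(A)$, the function $q+S(A)/2$ is nonnegative. Gleason's theorem gives $q(a)=a^\top Ta$ for a symmetric matrix $T$.

Mode rotations preserve $f$, hence $q$, so they commute with $T$. The rotation by $\pi$ in $P_k$ shows that $T$ preserves $P_k$. The rotation by $\pi/2$ then shows that $T$ is scalar there. As $f(P_k)=h_k$, we obtain $T=\frac12\sum_kh_k\Pi_k$. Taking $O=I$ gives $s_\Gamma(i)=\operatorname{tr}(TM_i)$, which is (3). ∎

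#### A.8.1 Technical lemma used in the proofs of Theorems 4 and 5

*Proof of Lemma 3.* (a) Let $J$ be the matrix of the symplectic form. Each $P_k$ lies in an eigenspace of $-\Gamma^2$ for fermions, or of $-(J^{-1}\Gamma)^2$ for bosons, and $h_k$ is a function of the eigenvalue. Hence $H:=\sum_kh_k\Pi_k$ does not depend on the choice of $O_*$.

Under $\Gamma\mapsto O^\top\Gamma O$, it changes to $O^{-1}HO$, which gives continuity. We have $s^{\rm mode}(X)=\frac12\operatorname{tr}(HM_X)$, where $M_X=\sum_{i\in X}M_i$. Any $O$ supported on $X$ commutes with $M_X$, which gives invariance. Finally, $\frac12\operatorname{tr}H=S(A)$, and $H=\sum_iS(\{i\})M_i$ for a product state.

(b) Suppose that $E_i(O)=E_i(O')$. Then $O^{-1}O'$ preserves the oriented coordinate plane of site $i$, and also its orthogonal or symplectic complement. It is therefore a product of a Gaussian unitary on $i$ and one on $A\setminus\{i\}$. Invariance and Key observation 1 show that $f_i$ is well defined.

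Permuting the column pairs of $O_*$ gives a product state with mode $k$ at site $i$, so $f_i(P_k)=h_k$. A mode rotation satisfies $R^\top\Gamma R=\Gamma$. Thus $O$ and $RO$ produce the same covariance matrix, which gives $f_i(RE)=f_i(E)$. ∎

### A.9 Proof of Theorem 5

We work with site $1$, since the other sites are treated in the same way. Let $\hat q_j,\hat p_j$ be the quadratures. For real $t$, put
$$
U=e^{\mathrm i\hat q_1\hat q_3},\qquad W=e^{-\mathrm it\hat q_2\hat p_3},\qquad V_t=e^{\mathrm it\hat q_1\hat q_2}.
$$
In the position representation, $W$ shifts $q_3$ by $tq_2$. Hence $UWU^{-1}W^{-1}=V_t$. Both $U$ and $W$ commute with $V_t$, and they avoid sites $2$ and $1$ respectively. By Lemma 1, every invariant rule satisfies
$$
s_{V_{kt}\Psi}(1)=s_\Psi(1)+k\{s_{V_t\Psi}(1)-s_\Psi(1)\},\qquad k=0,1,2,\dots\tag{8}
$$

**Part (a).** Positivity and normalization keep the left side of (8) in $[0,S(A)]$. Letting $k\to\infty$ shows that $V_t$ preserves $s(1)$.

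The subgroup of $Sp(2n,\mathbb R)$ that preserves $s(1)$ on all states therefore contains every $V_t$. It also contains all Gaussian unitaries on site $1$, and all those on the remaining sites. Conjugating $V_t$ by these gives the one-parameter groups generated by $\hat q_1\hat q_j$, $\hat q_1\hat p_j$, $\hat p_1\hat q_j$ and $\hat p_1\hat p_j$, for every $j\ge2$.

The subgroup thus contains one-parameter groups along a basis of the Lie algebra. By the inverse function theorem, it contains a neighborhood of the identity. Since $Sp(2n,\mathbb R)$ is connected, it is the whole group.

Now take a two-mode squeezed state between site $1$ and $B$, with all other sites in the vacuum. The null region property and normalization give $s(1)=S(A)>0$. After swapping sites $1$ and $2$, they give $s(1)=0$. The swap is Gaussian, so this is a contradiction.

**Part (b).** Lemma 3(a) gives existence. For uniqueness, fix $\Gamma$, take $f_1$ from Lemma 3(b), and write $\omega(u,v)=u^\top Jv$. When $\omega(u,v)\ne0$, let $f(u,v)$ be the value of $f_1$ on the span of $u$ and $v$, oriented by $\omega$.

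*The function $f$ is affine in each argument.* Let $\omega(u,v)=1$, and let $w\ne0$ be symplectically orthogonal to $u$ and $v$. Complete $(u,v,w)$ to a symplectic basis in which these vectors represent $\hat q_1,\hat p_1,\hat q_2$. Applying $V_t$ leaves $u$ unchanged and replaces $v$ by $v+tw$. By (8) with $k=2$, applied at each point of this orbit, all second differences of $t\mapsto f(u,v+tw)$ vanish. This function is continuous, so it is affine.

Every $z$ with $\omega(u,z)=0$ is a multiple of $u$ plus a vector symplectically orthogonal to $u$ and $v$. Adding a multiple of $u$ to $v$ does not change the plane. Hence $f(u,\cdot)$ is affine along every line in the hyperplane $\{v:\omega(u,v)=1\}$, and so it is affine on that hyperplane.

*Extension to a bilinear form.* The hyperplane misses the origin, so this affine function extends uniquely to a linear functional $\beta(u,\cdot)$. Put $\beta(0,\cdot)=0$. By scaling,
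$$
\beta(u,v)=\omega(u,v)f(u,v)=-\beta(v,u)\qquad\text{whenever }\omega(u,v)\ne0.\tag{9}
$$
Fix vectors $u,u'$ and scalars $a,b$. For $v$ outside at most three hyperplanes, (9) and linearity of $\beta(v,\cdot)$ give
$$
\beta(au+bu',v)=a\beta(u,v)+b\beta(u',v).
$$
Both sides are linear in $v$, so the identity holds for all $v$. Thus $\beta$ is bilinear.

*Identifying the form.* By (9), Lemma 3(b) and continuity of $\beta$, mode rotations preserve $\beta$. The rotation by $\pi$ in $P_k$ shows that $\beta(P_k,P_l)=0$ for $l\ne k$. On $P_k$, equation (9) gives $\beta=h_k\omega$.

Let $u_1,v_1$ be the coordinate vectors of site $1$. Since $M_1x=\omega(x,v_1)u_1+\omega(u_1,x)v_1$, and the planes $P_k$ are symplectically orthogonal, we have $\operatorname{tr}(\Pi_kM_1)=2\,\omega(\Pi_ku_1,\Pi_kv_1)$. Therefore
$$
s_\Gamma(1)=\beta(u_1,v_1)=\sum_kh_k\,\omega(\Pi_ku_1,\Pi_kv_1)=\frac12\sum_kh_k\operatorname{tr}(\Pi_kM_1),
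$$
which is (3). ∎
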